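# Regular or Linear: A Gap Theorem for BAPO Chain-of-Thought on Problems That Tolerate Filler

Claude

*Autonomous unpublished manuscript*

## Abstract

How many reasoning tokens does a problem need? In the bounded attention prefix oracle (BAPO) model of LLMs, linear lower bounds have been proved one problem at a time. We classify every language over a finite alphabet that *tolerates filler*, meaning that some nonempty string, such as a space, can be inserted anywhere without changing the answer. If the language is regular, one token suffices. Otherwise, at every constant bandwidth, $\Omega(n)$ tokens are needed for infinitely many input lengths $n$, matching the known upper bound of $n+1$. The lower bound also allows sampled tokens, an unbounded reasoning vocabulary, constantly many attention layers, and attention to finite-state hidden values.

We also treat undirected graph problems, given as edge lists with blanks and repeats allowed, under attention to raw tokens. On graphs with enough disjoint two-edge paths, sublinear reasoning at constant bandwidth decides only local questions. On bounded-degree graphs, it can be replaced by one step with constantly many adaptive lookups. Both results rest on a lemma that eliminates a sublinear chain of thought by comparing two splits of the input.

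## 1 Introduction

Chain-of-thought (CoT) reasoning lets LLMs solve problems they cannot solve directly, but every reasoning token costs compute and time. Experiments suggest that each problem has a minimum reasoning length (Lee et al., 2025). Tomlinson et al. (2026) formalized this *token complexity* in the BAPO model of Schnabel et al. (2025), which limits the information that crosses any split of the context. They proved linear lower bounds for majority, triplet matching and reachability. They also showed that pointer chasing can be hard for a single step and still need only sublinearly many tokens.

Which problems admit sublinear reasoning? For a broad class of problems, we show that only those that need no reasoning do.

In particular, we prove that **a language over a finite alphabet that tolerates filler has a constant-bandwidth CoT of length $o(n)$ if and only if it is regular.** Nothing else is assumed about the language, and the model's oracles need not be computable. The theorem covers majority, balanced brackets, and the word problem of every infinite finitely generated group. It also covers every non-regular task whose input format ignores whitespace.

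Graph problems have growing alphabets and need a separate argument. Under the conventions of Section 2.2, and with attention to raw tokens, we show that sublinear reasoning forces a problem to be local. This rules out sublinear CoT for connectivity, bipartiteness, planarity, triangle detection and perfect matching at once.

The earlier BAPO lower bounds fix one split of the input. No such argument can prove our language theorem, because some non-regular languages that tolerate filler need only $O(\log n)$ steps at each fixed split. We use the fact that all splits must produce the *same* chain of thought. At the last split, we find a region of the input whose contents can steer the chain in only constantly many ways. Constantly many steps tell these apart, and we run just those steps at a second split inside the region.

## 2 Background

### 2.1 BAPO and BAPO-CoT

An $(a,b)$-BAPO computes a next token from a string $x$ that has been split after an arbitrary position $k<|x|$. A *prefix oracle* maps $x_{\le k}$ to $a$ bits. An *attention function* scores each prefix token using its value, its position and the suffix $x_{>k}$. A *suffix oracle* then produces the output from $k$, the suffix, the $a$ bits, and up to $b$ best-scoring tokens with their positions. The output must be the same for every split and every way of breaking ties.

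A BAPO-CoT repeatedly appends the output of a BAPO to the context until it writes the answer and halts. It may depend on the input length. A problem is *BAPO-easy* if one step at constant bandwidth solves it. The self-consistent BAPOs (cBAPOs) of Tomlinson et al. (2026) are a subclass that contains all BAPOs with $a=0$.

### 2.2 Problems

**Definition 2.1.** Let $\Sigma$ be finite. A language $L\subseteq\Sigma^*$ *tolerates filler* if there is a nonempty word $\omega$ such that $u\omega v\in L\iff uv\in L$ for all $u,v$. If $\omega$ is a single letter, we call it a *blank* and write it as $\sqcup$.

For example, Majority has filler $01$, balanced brackets have filler `()`, and a group word problem has filler $gg^{-1}$.

**Definition 2.2.** A *graph input* of length $n$ is a list of blanks and undirected edges on the vertex names $[n]$, followed by a fixed number $\gamma\ge0$ of marked vertices. Each edge is one token and may be repeated. A *graph problem* $P$ is a Boolean function of the edge set and the marks that is invariant under renaming vertices. We fix a degree bound $\Delta\in\{2,3,\dots,\infty\}$ and require correctness only on graphs that obey it.

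A *cherry* is a path with two edges. Write $G+r\Lambda$ for $G$ together with $r$ disjoint cherries on new vertices. Write $G_\rho$ for the marked graph formed by the edges that have an endpoint within distance $\rho$ of a mark.

**Definition 2.3.** $P$ is *local* if there are constants $r,\rho$ such that $P(G)=P(G_\rho+r\Lambda)$ for every $G$ of degree at most $\Delta$ that contains $r$ vertex-disjoint cherries.

Thus a local problem without marks is constant on all such graphs.

## 3 Token Complexity

We prove our lower bounds in a model that is stronger than BAPO-CoT.

**Definition 3.1.** Let $p$ be a Boolean function on a set of *legal* inputs in $\Sigma^n$. A *$T$-step reasoner* draws tokens $\tau_1,\dots,\tau_T$ from a countable set $\Gamma$, where $\tau_t$ has distribution $\pi(x,\tau_1\cdots\tau_{t-1})$. On every legal $x$, a fixed function of the transcript must equal $p(x)$ with probability at least $2/3$. The reasoner has *bandwidth* $(a,b,q)$ if it has the following components.

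- **Hidden states.** There are a $q$-element set $Q$, a state $\sigma_0\in Q$, and arbitrary maps $\delta_i:Q\times\Sigma\to Q$. An input $x$ has states $\sigma_i=\delta_i(\sigma_{i-1},x_i)$ and *items* $(i,\sigma_{i-1},x_i)$. A *lookup* at split $k$ specifies a linear order on $[n]\times Q\times\Sigma$ and receives the highest item of $x$ with $i\le k$.
- **Prefix oracles.** Each split $1\le k<n$ has a function $f_k:\Sigma^k\to\{0,1\}^a$.
- **Step procedures.** Each split has a deterministic procedure that takes $a$ bits, a suffix and a partial transcript. It makes at most $b$ adaptive lookups and returns a distribution on $\Gamma$. Given $f_k(x_{\le k})$, $x_{>k}$ and $\tau$, it returns $\pi(x,\tau)$ whenever $x$ is legal and $\tau$ has positive probability on $x$.

For a fixed bandwidth with $b\ge1$, the *token complexity* $c(n)$ is the least $T\ge1$ for which such a reasoner exists.

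An $(a,b)$-BAPO-CoT is a reasoner of bandwidth $(a,b,1)$: fix a tie-breaking rule, fetch the attended tokens one at a time, and pad the chain with halting tokens. Allowing $\ell$ layers of BAPO attention multiplies $b$ by $\ell$. Deterministic reasoning with real vectors in place of tokens is also covered, since only finitely many vectors occur at each length.

### 3.1 Summary of Results

All bandwidths in the table are constant, and "i.o." means for infinitely many $n$.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Regular language | | $1$ (Schnabel et al.) |
| Non-regular language that tolerates filler | $\Omega(n)$ i.o. (Thm. 4.4) | $n+1$ (Tomlinson et al.) |
| Non-local graph problem, $q=1$ | $\Omega(n)$ i.o. (Thm. 4.5) | $n+1$ (Tomlinson et al.) |
| Bounded-degree graph problem with $c(n)=o(n)$, $q=1$ | | $1$, with adaptive lookups (Thm. 5.2) |

## 4 Lower Bounds on Token Complexity

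We first give the elimination lemma and then apply it to languages and to graphs. The proofs are in Appendix A.

### 4.1 Eliminating Sublinear Reasoning

A *layout* consists of disjoint intervals in $[n-1]$, called *cells*, and fixed tokens at all other positions. Each cell has a set of allowed *fillings* and a distribution on that set. Fillings of positive probability are *ordinary*. We require that the items in a cell depend only on its own filling, and that the items outside the cells are fixed.

An item is *possible* in a cell if some allowed filling produces it. The layout is *$\mu$-masked* if each possible item is produced with probability at least $\mu$. An allowed filling may change the answer to the problem, but none of its items looks unusual on its own.

**Lemma 4.1 (Elimination).** *Take a $T$-step reasoner of bandwidth $(a,b,q)$ and a $\mu$-masked layout with more than $6\cdot2^abT/\mu$ cells. There are a cell $J$ and ordinary fillings of the other cells with the following property. At every split $k$, a deterministic procedure computes $p(x)$ from $f_k(x_{\le k})$, $x_{>k}$ and at most $D=4^ab$ lookups, for every legal $x$ obtained from an allowed filling of $J$.*

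The bound $D$ does not depend on $T$, on $\mu$, or on the size of the cell.

### 4.2 Lower Bounds for Languages

A *congruence* on $A^*$ is an equivalence relation preserved by concatenation. Fix a congruence $\sim$ and a language $L$. An occurrence of a factor $y$ in a word, with $1\le|y|\le R$, is *$R$-rigid* if replacing it by some $y'\sim y$ with $|y'|\le R$ changes membership in $L$. Let $\mathrm{rig}_R(\ell)$ be the largest number of disjoint $R$-rigid factors in any word of $A^*$ of length at most $\ell$.

Lemma 4.1 and Ramsey's theorem show that rigid factors cost tokens.

**Lemma 4.2.** *Let $L$ have a blank, let $A=\Sigma\setminus\{\sqcup\}$, and fix a bandwidth. There is a finite-index congruence $\sim$ on $A^*$ such that, for every $R$, some integer $C$ satisfies*
$$\mathrm{rig}_R(\ell)\le C\cdot c(C\ell)\qquad\text{for all }\ell\ge1.$$

It is essential that one congruence works for all $R$. The second ingredient is a regularity criterion that mentions no model of computation. The Myhill–Nerode theorem corresponds to the case of no rigid factors at all.

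**Theorem 4.3.** *Let $A$ be finite, let $L\subseteq A^*$, and let $\sim$ be a finite-index congruence. If $\mathrm{rig}_R(\ell)=o(\ell)$ for every fixed $R$, then $L$ is regular.*

Together these give the main result.

**Theorem 4.4 (Gap theorem).** *Let $L$ be a non-regular language over a finite alphabet that tolerates filler. For every bandwidth $(a,b,q)$ there is an $\varepsilon>0$ such that $c(n)\ge\varepsilon n$ for infinitely many $n$.*

Here $n$ counts all input tokens, including the filler.

### 4.3 Lower Bounds for Graph Problems

**Theorem 4.5.** *If a graph problem has $c(n)=o(n)$ at some bandwidth $(a,b,1)$, then it is local.*

Connectivity, acyclicity, bipartiteness, triangle detection and perfect matching each take both values on graphs with arbitrarily many disjoint cherries. So does planarity when $\Delta\ge3$. None of them is local. Neither is $s$–$t$ connectivity, as cutting a long path in the middle shows. All of these therefore need $\Omega(n)$ tokens infinitely often.

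## 5 Upper Bounds on Token Complexity

### 5.1 Matching Upper Bounds

Regular languages are BAPO-easy (Schnabel et al., 2025). Tomlinson et al. (2026) show that they are also cBAPO-easy, and that every decision problem has a $(1,1)$-BAPO-CoT with $n+1$ tokens. Theorem 4.4 therefore completes the classification in the original model.

**Corollary 5.1.** *For a language $L$ over a finite alphabet that tolerates filler, the following are equivalent:*

1. *$L$ is regular.*
2. *$L$ is cBAPO-easy.*
3. *$L$ is BAPO-easy.*
4. *$L$ has constant-bandwidth BAPO-CoTs of length $o(n)$.*

*If these fail, then for fixed $a,b\ge1$ the optimal BAPO-CoT length $T(n)$ satisfies $0<\limsup T(n)/n\le1$.*

Bounded-degree graph problems have a similar gap.

**Theorem 5.2.** *Let $\Delta<\infty$. If a graph problem has $c(n)=o(n)$ at some bandwidth $(a,b,1)$, then it has deterministic one-step reasoners at some constant bandwidth $(a',b',1)$.*

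The single step uses adaptive lookups, so it need not be a single-layer BAPO.

### 5.2 Limits of the Gap

**Filler is needed.** Equality of two strings without blanks is non-regular but BAPO-easy (Schnabel et al., 2025).

**Constant bandwidth is needed, and one split is not enough.** Consider the words that list all $j$-bit strings in increasing order, each between two \# signs, for $j\ge1$. Add a blank. The resulting language is non-regular, because its blank-free members have lengths with unbounded gaps.

At any split, one oracle bit can say whether the non-blank part of the prefix begins such a word with $j\le\log_2n$. If it does, its last $2\lceil\log_2n\rceil+2$ letters determine it. So one step with $O(\log n)$ lookups suffices. For any *fixed* split, these lookups can be spread over $O(\log n)$ steps with one lookup each. Theorem 4.4 nevertheless gives a linear lower bound infinitely often.

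**"Infinitely often" is needed for reasoners.** Take the binary strings whose number of ones has the form $2^{2^i}$. At length $n=2^{2^{i+1}}-1$, it suffices to list the positions of the first $2^{2^i}+1$ ones. This takes $O(\sqrt n)$ steps.

**The linear bound cannot be raised, even for cBAPOs.** Full adders give Majority a circuit with $O(n)$ gates of fan-in two. A $(0,2)$-BAPO-CoT can evaluate one gate per binary token. This also refutes the conjecture of Tomlinson et al. (2026) that their $O(n\log n)$ bound for Majority is tight.

## 6 Related Work

The closest work is that of Tomlinson et al. (2026). Masking attention is due to Schnabel et al. (2025), and Tomlinson et al. extend it to CoT by following the chain for every oracle value. Lemma 4.1 starts from a randomized version of their argument and adds the transfer to a second split. Their three bounds hold at all large lengths, and their triplet matching problem lies outside both of our classes.

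For unique hard-attention transformers, Amiri et al. (2025) prove that each *regular* language needs either no CoT or a linear one. Our theorem concerns a different model and does not assume regularity. Barceló et al. (2025) relate one-layer hard-attention CoT to decision tree rank, using queries like our lookups. Le et al. (2026) prove a hierarchy theorem for transformer CoT at linear lengths and above.

The statement that a model recognizes only regular languages in the presence of a blank is known as a *Crane Beach property*. It fails for $\mathsf{AC}^0$ (Barrington et al., 2005) and holds for constant multiparty communication (Chattopadhyay et al., 2007). Using Ramsey's theorem to remove positional information is standard in that literature. Theorem 4.3 is in the spirit of the block pumping lemma of Ehrenfeucht et al. (1981). Its last step adapts the method of Brown (1971), in the form given by Simon (1990).

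## 7 Discussion

**Implications for reasoning compression.** At constant bandwidth, no method of shortening chains achieves sublinear worst-case length on a non-regular language that tolerates filler. Sampling and richer reasoning tokens do not change this. Within the model, a sublinear method needs growing bandwidth or a more rigid input format.

**Open theoretical questions.** Does Theorem 5.2 hold for unbounded degree? Does Theorem 4.5 hold for $q>1$? Does the gap survive if a lookup may return an approximate softmax average?

**Limitations.** These are theorems about the BAPO abstraction and its extension in Definition 3.1. They do not apply to unrestricted softmax transformers, which can learn Majority (Altabaa et al., 2026). The bounds are worst-case, and the constants from Ramsey's theorem are far too large to predict behavior at practical lengths.

## Appendix A: Proofs

### A.1 Proofs from Section 4.1

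Consider a layout whose cells lie before the split. A lookup *touches* a cell $J$ if some possible item of $J$ outranks every prefix item that is present outside $J$.

Whether a lookup touches $J$ does not depend on the filling of $J$. If it does not touch $J$, its result does not depend on that filling either. Hence any procedure runs independently of the filling of $J$ until it first touches $J$.

**Lemma A.1.** *Fill the cells of a $\mu$-masked layout independently. A possibly randomized procedure that makes at most $t$ adaptive lookups touches at most $t/\mu$ cells in expectation.*

*Proof.* Answer each lookup by scanning its order from the top until a present prefix item is found. When the scan meets a possible item of a cell that has not yet been revealed, reveal that cell's filling. Every touched cell gets revealed. Conditioned on the past, each reveal ends the current lookup with probability at least $\mu$. So $\mu$ times the expected number of reveals is at most $t$. ∎

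**Proof of Lemma 4.1.** For $\alpha\in\{0,1\}^a$, the *$\alpha$-run* generates $T$ tokens using the step procedure of split $n-1$ with oracle value $\alpha$. Its suffix $x_n$ is fixed by the layout. Call $f_{n-1}(x_{<n})$ the *label* of $x$. On a legal input with label $\alpha$, the $\alpha$-run is the true run.

By Lemma A.1,
$$\sum_J\sum_\alpha\Pr[\text{the }\alpha\text{-run touches }J]\le 2^abT/\mu.$$
By averaging, there are a cell $J$ and ordinary fillings of the other cells for which every $\alpha$-run touches $J$ with probability less than $1/6$. Fix them. These probabilities are the same for all allowed fillings of $J$. From now on, an *input* means a legal input obtained from such a filling.

Call a partial transcript $\tau$, with $|\tau|<T$, *$\alpha$-clean* if the $\alpha$-run begins with $\tau$ with positive probability and, when it does, its first $|\tau|+1$ steps do not touch $J$. This property does not depend on the filling of $J$. Neither does the resulting next-token distribution $\pi_\alpha(\tau)$. Say that $\alpha$ and $\beta$ *disagree* if some $\tau$ is clean for both and $\pi_\alpha(\tau)\ne\pi_\beta(\tau)$. For each disagreeing pair, fix such a transcript $\tau_{\alpha\beta}=\tau_{\beta\alpha}$.

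We claim that two inputs whose labels do not disagree have the same answer. This includes the case of equal labels. Couple their runs so that they draw the same token at every step until one of them touches $J$. The transcripts then differ with probability less than $1/3$. Different correct answers would force them to differ with probability at least $1/3$, which proves the claim.

Now take any split $k$. Run its step procedure once on each $\tau_{\alpha\beta}$, using at most $4^ab$ lookups in total. Call $\alpha$ *consistent* if it is the label of some input and, for every $\beta$ that disagrees with it, the procedure returned $\pi_\alpha(\tau_{\alpha\beta})$.

The true label $\alpha$ of $x$ is consistent. Indeed, $\tau_{\alpha\beta}$ has positive probability on $x$, so the procedures at splits $k$ and $n-1$ both return $\pi(x,\tau_{\alpha\beta})$. Two consistent labels cannot disagree. By the claim, we may choose any consistent label and output the answer of any input that has it. ∎

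### A.2 Proofs from Section 4.2

Write $y\approx_m y'$ if, in every deterministic automaton over $A$ with at most $m$ states and from every start state, the runs on $y$ and $y'$ end in the same state and use the same set of transitions. This is a finite-index congruence, and it becomes finer as $m$ grows.

**Proof of Lemma 4.2.**

*Step 1: The congruence.* Step 4 uses a coloring with at most $\kappa$ colors, where $\kappa$ depends only on $a,b,q,|\Sigma|$. Let $K$ be $\kappa$ times the index of $\approx_q$. Define $\sim$ to be $\approx_{\max(q,2^K)}$.

For every $R$ there is an $R'\ge R$ with the following property:

> (∗) If $F:A^*\to\{0,1\}$ and the matrix $(F(uv))_{|u|,|v|\le R'}$ has at most $K$ distinct columns, then $F(y)=F(y')$ whenever $y\sim y'$ and $|y|,|y'|\le R$.

Otherwise, choose a counterexample for each $R'$. Pass to a subsequence that has the same violating pair $y,y'$ and converges pointwise. The infinite matrix of the limit has at most $K$ distinct columns, since finitely many entries would witness $K+1$ of them. It therefore has at most $2^K$ distinct rows. By Myhill–Nerode, an automaton with at most $2^K$ states computes the limit. Such an automaton cannot separate $y$ from $y'$, a contradiction.

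Fix $R$ and $R'$. Below we choose constants $S$, $W$ and $C$, in that order. Suppose that a word $w$ of length at most $\ell$ has more than $C\cdot c(n)$ disjoint $R$-rigid factors, where $n=C\ell$. Replace each of these factors by a cell of width $W$, and append blanks up to length $n$. Taking $C>W$ keeps the last position outside the cells.

*Step 2: A masked layout.* For positions $s<t$ and a symbol $\xi\in\Sigma$, let $\delta^\xi_{s,t}:Q\to Q$ be the effect of reading $\xi$ at position $s$ and blanks at positions $s+1,\dots,t-1$. Color the pair $s<t$ by the tuple of these maps. By Ramsey's theorem, if $W$ is large, each cell contains positions
$$s_0<s_1<\dots<s_{S+1},$$
called *posts*, on which $\delta^\xi_{s,t}=\delta^\xi$ does not depend on the pair. Considering three posts gives $\delta^\sqcup\circ\delta^\xi=\delta^\xi$ for every $\xi$.

To *place* a word, write its letters in order on some of $s_1,\dots,s_S$ and write blanks in the rest of the cell. Fix the state entering the cell. The state on arrival at $s_1$ is then a fixed point of $\delta^\sqcup$. The state on arrival at each later post is obtained from it by running the automaton $(\delta^\xi)_{\xi\in A}$ on the letters placed so far.

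Suppose the cell replaced the factor $y$. Give it the uniform distribution on placements of $y$. Also allow every placement of a word $z\approx_q y$ on the *inner posts* $s_{R+1},\dots,s_{S-R}$. All these fillings leave the cell in the same state. By induction from left to right, all entering states are fixed, so this is a layout.

The items from one post up to the next are determined by the arrival state and the symbol at that post. Each such pair shown by a placement of $z$ is also shown, at the same post, by a placement of $y$:

- For a letter at an inner post, the run on $y$ uses the same transition. Place the corresponding letter of $y$ there.
- For a blank at an inner post, the run on $y$ visits the same state. Place the corresponding prefix of $y$ before the post and the rest after it.
- For a post to the left of the inner posts, place all of $y$ after it. For a post to their right, place all of $y$ before it.

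There is room in each case because $|y|\le R$. So the layout is $2^{-S}$-masked.

*Step 3: Elimination.* For $C$ large, Lemma 4.1 gives a cell $J$. Let $y$ be its factor, with $w=w_0yw_1$. Define $F(z)=1$ if $z\approx_q y$ and $w_0zw_1\in L$, and $F(z)=0$ otherwise. We will show that $F$ satisfies the hypothesis of (∗). Since $\sim$ refines $\approx_q$, this contradicts the rigidity of $y$.

Choose the split $k$ so that $k+1$ is the first of the last $R'$ inner posts. Let $I$ be the set of earlier inner posts. Place each $v\in A^{\le R'}$ in a fixed way on the last $R'$ inner posts. This fixes the suffix. For each oracle value $\alpha$, Lemma 4.1 then gives a decision tree $\mathcal T_{v,\alpha}$ whose queries are lookups. We pad it to depth exactly $D$ and define it arbitrarily on impossible answers.

*Step 4: Boundedly many kinds of tree.* A *segment* is specified by endpoints $s<t$ in $I\cup\{s_1,k+1\}$, a state $\sigma$, and a symbol $\xi$. It consists of the items produced on positions $s,\dots,t-1$ by entering in state $\sigma$ and reading $\xi$ followed by blanks. The fixed items before $s_1$ form one more segment.

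If $u$ is placed on posts $t_1<\dots<t_{|u|}$ of $I$, the prefix is the disjoint union of the fixed segment and segments with consecutive endpoints $s_1,t_1,\dots,t_{|u|},k+1$.

A lookup orders the segments by their highest items. Break ties in a fixed way, noting that disjoint segments never tie. The highest present segment determines the lookup's result. We may therefore regard $\mathcal T_{v,\alpha}$ as a tree whose answers are segments. It is described by two kinds of *fact*:

- which of two segments is higher after a given sequence of fewer than $D$ answers;
- the output after a given sequence of $D$ answers.

Each fact involves at most $h=2D+2$ posts of $I$.

For each $v$, color an $h$-subset of $I$ by all facts about the trees $(\mathcal T_{v,\alpha})_\alpha$ that involve no other post of $I$. Name the posts by their ranks in the subset. The number $\kappa$ of possible colors depends only on $a,D,q,|\Sigma|$. By Ramsey's theorem, if $S$ is large, some $I'\subseteq I$ of size $R'+h$ is monochromatic for every $v\in A^{\le R'}$ simultaneously. Let $\chi(v)$ be its color for $v$.

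Place each $u\in A^{\le R'}$ on the first $|u|$ posts of $I'$. The oracle value then depends only on $u$. If $\chi(v)=\chi(v')$, the trees for $v$ and $v'$ agree on all facts within $I'$. They therefore select the same segments and give the same output on every $u$.

Suppose that also $v\approx_q v'$. Then either both $uv$ and $uv'$ are $\approx_q y$, or neither is. In the first case both are allowed fillings, so the trees are correct and $F(uv)=F(uv')$. In the second case both values are $0$. Thus the column of $v$ is determined by $\chi(v)$ and the $\approx_q$-class of $v$, and there are at most $K$ distinct columns. ∎

The next proof uses the **factorization forest theorem** (Simon, 1990). For every morphism from $A^+$ to a finite semigroup there is a bound $H$ such that every nonempty word has a factorization tree of height at most $H$. The leaves are letters, and each inner node is the concatenation of its children. An inner node either has exactly two children, or has children that all map to the same idempotent.

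**Proof of Theorem 4.3.** A context $(u,v)$ *separates* $x$ from $x'$ if exactly one of $uxv$ and $ux'v$ is in $L$. Write $x\equiv x'$ if no context does. We must show that $\equiv$ has finite index.

*Claim 1. There is a constant $\ell_0$ such that any $x\not\equiv x'$ of length at most $\ell$ are separated by a context of total length at most $\max(\ell,\ell_0)$.*

Let $M$ be the index of $\sim$. A word of length $M$ has two $\sim$-equivalent prefixes, so it is $\sim$-equivalent to a shorter word. Take a shortest separating context, of total length $\lambda$. It contains at least $\lambda/M-2$ disjoint factors of length $M$. Each is $M$-rigid in $uxv$ or in $ux'v$, since otherwise we could shorten it. If $\lambda\ge\ell$, then
$$\lambda/M-2\le2\,\mathrm{rig}_M(2\lambda)=o(\lambda),$$
which bounds $\lambda$ by a constant.

*Claim 2. If $z$ is nonempty and $z\sim zz$, then there is an $r\ge1$ with $z^r\equiv z^{r+1}$.*

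Otherwise, for every $r$, Claim 1 gives a context $(u,v)$ of length $O(r)$ that separates these words. Only $o(r)$ of the $r$ copies of $z$ in $uz^rv$ are $2|z|$-rigid. For large $r$, one copy can therefore be doubled without changing membership, a contradiction.

*Claim 3. For such $z$ and $r$, every $y\sim z$ satisfies $z^ryz^r\equiv z^r$.*

Fix a context $(u,v)$ and put $R=\max(|y|,|z|)$. In $uz^Nv$, only $o(N)$ of the copies of $z$ are $R$-rigid. For large $N$, some non-rigid copy has at least $r$ copies on each side. Replacing it by $y$ gives
$$uz^iyz^jv\in L\iff uz^Nv\in L$$
for some $i,j\ge r$. By Claim 2, all three exponents can be reduced to $r$.

*Conclusion.* Suppose $\equiv$ has infinite index. Call a word *reduced* if no shorter word is $\equiv$-equivalent to it. There are arbitrarily long reduced words, and every factor of a reduced word is reduced.

Apply the factorization forest theorem to the quotient by $\sim$. Let $h$ be least such that the reduced words with trees of height at most $h$ have unbounded length. Then $h\ge1$, and the reduced words with trees of smaller height have length at most some $B$. Consider the children of the root of a long reduced word of height at most $h$. For every $N$, they provide a reduced word
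$$x=z_1\cdots z_N,\qquad 1\le|z_i|\le B,$$
whose blocks all lie in one idempotent $\sim$-class.

There are finitely many possible blocks. So for infinitely many $N$, one fixed word $z$ occurs as $\Omega(N)$ of the blocks. Take $r$ from Claim 2 and put $R=r|z|$. Obtain $x'$ from $x$ by deleting the median one of these occurrences. Since $x$ is reduced, Claim 1 gives a context $(u,v)$ of length $O(N)$ that separates $x$ from $x'$.

For large $N$, some earlier block equal to $z$ is $R$-rigid in neither $uxv$ nor $ux'v$. Replace it by $z^r$ in both words. In the two resulting words, do the same with a later block equal to $z$. Neither membership changes, so exactly one of the final words
$$u'\,z^r\,y\,z^r\,v'\qquad\text{and}\qquad u'\,z^r\,y'\,z^r\,v'$$
is in $L$. But $y$ and $y'$ are products of blocks, so each is empty or $\sim z$. By Claims 2 and 3, both words are $\equiv u'z^rv'$, a contradiction. ∎

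**Proof of Theorem 4.4.** We show that $c(n)=o(n)$ makes $L$ regular. If $L$ has a blank, Lemma 4.2 and Theorem 4.3 show that $L\cap A^*$ is regular. Hence so is $L$.

In general, let the filler $\omega$ have length $j$, and regard words of length $j$ as letters. For $t\in\Sigma^{<j}$, the language $L_t=\{w\in(\Sigma^j)^*:wt\in L\}$ has the blank $\omega$.

A reasoner for $L$ at length $jn+|t|$ gives one for $L_t$ at length $n$ with the same bandwidth. Use only the splits at block boundaries. A block's index, entering state and contents determine its $j$ original items. So a lookup is simulated by ranking block items by their highest original item.

Each $L_t$ is therefore regular, and so is the finite union $L=\bigcup_tL_t\,t$. ∎

### A.3 Proofs from Section 4.3

Here $q=1$, so an item is a position and a token. Put $d=2^a+2$.

A *gadget* has a set $\mathcal X$ of equally long *left strings*, equally long *right strings* $B_1,\dots,B_d$, and nonempty subsets $\mathcal X_1,\dots,\mathcal X_d\subseteq\mathcal X$. The strings consist of edges and blanks. We require that every position–token pair occurring in $\mathcal X$ also occurs in each $\mathcal X_j$.

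A *setting* is a pair $(X,B_j)$ with $X\in\mathcal X$. It is *idle* if $X\in\mathcal X_j$. The gadget has *size* at most $W$ if $|\mathcal X|$ and all string lengths are at most $W$.

**Lemma A.2.** *For every $W$ there is a $C$ with the following property. Take $N$ gadgets of size at most $W$ and a fixed list of edges and marks, together using names in $[n]$ and fewer than $n$ tokens. If $N>C\cdot c(n)$, we can select one gadget and fix idle settings of the others so that the following holds. For any left strings $X_1,\dots,X_d$ of the selected gadget such that all settings $(X_i,B_j)$ give legal graphs, there are $i\ne j$ with*
$$P(X_i,B_j)=P(X_j,B_j).$$
*Here $P$ is evaluated on the whole input.*

*Proof.* Let $K=2^aDdW+1$. Group the gadgets into cells of $K$, fixing idle settings for any left over. In each cell, write all left strings before all right strings. Let each gadget independently choose $j$ uniformly, and then $X\in\mathcal X_j$ uniformly. With all settings allowed, this layout is $1/(dW)$-masked.

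For large $C$, Lemma 4.1 gives a cell and a procedure with $D$ lookups at the split between that cell's left and right strings.

Draw the settings in this cell as above and condition on all the indices $j$. The $K$ left strings now form a $1/W$-masked layout. By Lemma A.1, for each oracle value the procedure touches at most $DW$ of them in expectation. Now average over the indices as well. For some gadget, the probability that it is touched under at least one oracle value is at most $2^aDW/K<1/d$.

This event depends only on the other gadgets' settings and on this gadget's uniform index $j$. So for some idle settings of the others, it occurs for no $j$. The procedure's output then depends only on $j$ and the oracle value. Since $d>2^a$, two strings $X_i,X_j$ with $i\neq j$ give the same oracle value. ∎

**Proof of Theorem 4.5.** All graphs below obey the degree bound.

*Step 1: Few edges are critical.* Call an edge *critical* if deleting it changes $P$. We show that a graph $G$ with at most $m$ edges has $o(m)$ critical edges.

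Make a gadget from each of a maximal family of disjoint groups $e_1,\dots,e_d$ of critical edges. Its left strings are all orderings of $d-1$ of these edges. The string $B_j$ lists all of them except $e_j$, and $\mathcal X_j$ consists of the left strings that contain $e_j$. Since $d\ge3$, this is a gadget. Put the remaining edges in the fixed list.

Idle settings always give $G$. If $X_i$ omits $e_i$, the conclusion of Lemma A.2 would read $P(G)=P(G-e_j)$, which is false. So there are at most $C\cdot c(n)$ groups, where $n$ is a fixed multiple of $m$. This is $o(m)$.

We will use the following consequence, for a constant $m_0$.

> **Shrinking.** Let $H$ consist of at most two edges not in $G$, with $P(G)\ne P(G\cup H)$. Any $\ell$ chosen edges of $G$ lie in a subgraph $G'$ with at most $2\ell+m_0$ edges and $P(G')\ne P(G'\cup H)$.

Indeed, take a minimal such subgraph, with $m$ edges. Each unchosen edge is critical in $G'$ or in $G'\cup H$. So $m-\ell\le m/2+m_0/2$ for a suitable constant $m_0$.

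*Step 2: Adding small components.* Let $H$ be an edge or a cherry. We show that there is an $r$ such that $P(G+H)=P(G)$ whenever $G$ contains $r$ vertex-disjoint copies of $H$. Here $+$ denotes disjoint union.

Take a counterexample for a large $r$. By shrinking, we may assume that $G$ has at most $5r$ edges. At least $r/2$ of the copies then have degree sum at most $20$. Discard those containing marks, and greedily keep $\Omega(r)$ of the rest with no edge between any two. Divide these into groups of $d-1$.

Give each group $d$ private *seats*. A seat is a tuple of fresh names, one for each vertex of $H$. A left string assigns the group's copies to distinct seats. It then lists, in a fixed order and under the resulting names, all edges of $G$ that meet these copies. The string $B_j$ lists the edges of $H$ on seat $j$. The set $\mathcal X_j$ consists of the assignments that occupy seat $j$.

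Each token depends on the seat of only one copy. Since $d-1\ge2$, any copy can take any seat while seat $j$ is occupied. So each group is a gadget of bounded size. Put all other edges in the fixed list.

Idle settings give $G$ up to renaming. Let $X_i$ leave seat $i$ empty. Then $(X_i,B_j)$ gives $G$ when $i\ne j$, and gives $G+H$ when $i=j$. There are $\Omega(r)$ gadgets and we can take $n=\Theta(r)$. Lemma A.2 yields $P(G+H)=P(G)$, a contradiction.

Fix an $r$ that works for both choices of $H$.

*Step 3: Unmarked components.* Suppose that $G$ has $r$ disjoint cherries, $e\notin G$, and the component of $e$ in $G\cup\{e\}$ has no mark. We show that $P(G\cup\{e\})=P(G)$.

Write that component as $H\cup\{e\}$ with $e\notin H$, and put the rest of $G$ in the fixed list. Give each of $N$ gadgets a private pool of names containing $d$ disjoint edges $B_1,\dots,B_d$. Its left strings are all strings of blanks and edges on the pool of a fixed length. The pool size and this length are sufficiently large constants depending on $H$.

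Let $\mathcal X_j$ consist of the strings that list vertex-disjoint cherries, one of which contains $B_j$. Any token can appear at any position in such a string, so this is a gadget.

Let $X_i$ list a copy of $H$, named so that the missing edge $e$ is $B_i$. Let it also list cherries through the other $d-1$ edges $B_j$, disjoint from each other and from the vertices of $H\cup\{e\}$. Take $N$ large and $n=\Theta(N)$. Lemma A.2 gives
$$P(G+t\Lambda)=P\big((G\cup\{e\})+t\Lambda\big)$$
for some $t$. By Step 2, the $t$ extra cherries can be dropped on both sides.

*Step 4: Locality.* Put $\rho=4r+m_0$. Suppose that $G$ has $r$ disjoint cherries, and that $e\notin G$ has no endpoint within distance $\rho$ of a mark. If $P(G\cup\{e\})\ne P(G)$, shrink $G$ to at most $\rho$ edges while keeping the cherries. The component of $e$ now contains no mark, which contradicts Step 3.

Finally, take any $G$ with $r$ disjoint cherries. Step 2 gives $P(G)=P(G+r\Lambda)$. Delete the edges of $G$ outside $G_\rho$ one at a time. Distances only increase and the added cherries remain, so $P$ never changes. Thus $P(G)=P(G_\rho+r\Lambda)$. ∎

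### A.4 Proofs from Section 5

**Proof of Theorem 5.2.** Keep $r$ and $\rho$ from the preceding proof. Call an edge *attached* if it shares a vertex with another edge, and put $M=3r\Delta(\Delta+1)$.

If $G$ has no $r$ disjoint cherries, a maximal disjoint family of cherries covers fewer than $3r$ vertices. Every attached edge has an endpoint within distance one of these vertices, so at most $M$ edges are attached. This gives two cases.

- If more than $M$ edges are attached, then $G_\rho$ determines $P(G)$ by Theorem 4.5.
- Otherwise, let the *core* be the union of the components that contain an attached edge or a mark. It has at most $M+\gamma$ edges, and all other edges are isolated. By Step 2 of the preceding proof, $P(G)$ is determined by the isomorphism type of the core and the number of other edges, capped at $r$.

Fix a split, with prefix edge set $X$ and suffix edge set $Y$. One lookup finds an edge of $X$ in any specified set, or shows that there is none. So constantly many lookups suffice to read the marks, explore $G_\rho$, and count the distinct edges of $G$ up to $M+\gamma+r$. It remains to identify the case and, in the second case, the core.

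The oracle reports the isomorphism type of the graph of edges that are attached within $X$. If there are more than $M$ of them, it reports that instead, and we are in the first case. This takes constantly many bits.

Let $Z$ be the set of edges of $G$ that share a vertex with a different edge belonging to $Y$. All edges of $Z$ are attached. The procedure lists $Z$ and explores the components of $G$ that meet $Z$ or a mark. It stops if it finds more than $M$ attached edges, so it makes constantly many lookups.

Suppose it does not stop early. An unexplored component with at least two edges contains no edge of $Y$, since otherwise it would meet $Z$. Such components are therefore exactly the components of $X$ with at least two edges that lie outside the explored part. Their isomorphism types follow from the oracle's report by removing the components of $X$ already seen. This identifies the case and the core, and hence $P(G)$. ∎
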